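# Understanding the Effect of Spectral Leakage on the Rank of ReLU Patch Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series foundation models (TSFMs) embed patches with a ReLU network. Yu et al. (2025a) showed that, under a nondegeneracy condition, patches supported on $\omega$ Fourier bins have embeddings of $\varepsilon$-rank $O(\omega\varepsilon^{-2})$. Patches of band-limited signals generally leak outside their bins, and we determine how far the bound can be improved for them. Fix a low-pass band of any width $\omega>0$, bound the signal amplitude relative to the patch norm, and keep the nondegeneracy condition. Allow any network width, any number of patches, and any patch size of at least $5\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. We prove that, as $\varepsilon\to0$, the largest $\varepsilon$-rank is
$$\varepsilon^{-2}\exp\Big(-(c+o(1))\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$
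Here $c=4$ for one hidden layer, $c=2\sqrt3$ for every fixed number of hidden layers from two on, and $c=2\sqrt2$ for general Lipschitz maps. For one wide hidden layer with Gaussian weights, $c=3\sqrt2$. In particular, the exponent $2$ cannot be lowered, however narrow the band.

## 1 Introduction

A TSFM usually begins by cutting its input into patches and sending each patch through a small network. The numerical rank of the result says how many hidden directions the data occupy, and so how far later layers can be compressed. A natural intuition is that a narrow frequency band has few degrees of freedom and should occupy few directions.

Yu et al. (2025a, Theorem 1) make this precise in their study of the frequency bias. They bound the $\varepsilon$-rank by $O(\omega\varepsilon^{-2})$ when every patch has its discrete Fourier transform supported on the same $\omega$ bins. They also note that exact support is an idealization, and suggest treating real patches as small perturbations. This raises a question: for patches cut from band-limited signals, is $\varepsilon^{-2}$ the true rate?

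We answer this question, including the constant in the leading correction, for three design choices. Table 1 summarizes the results.

- **Leakage → the exponent 2 is sharp.** With one hidden layer, the bound can be improved by a factor that exceeds every power of $\log(1/\varepsilon)$, but not by any power of $1/\varepsilon$. (See Section 2.)
- **Depth → a single jump.** A second hidden layer raises the worst-case rank by more than any power of $\log(1/\varepsilon)$. Any fixed number of further layers leaves the constant $c$ unchanged. (See Section 3.)
- **Initialization → the same exponent.** Wide Gaussian weights applied to band-limited white noise already attain the exponent $2$. (See Section 4.)

| Embedding | $c$ |
|---|---|
| One wide hidden layer, Gaussian weights | $3\sqrt2$ |
| One hidden layer, arbitrary weights | $4$ |
| $L\ge2$ hidden layers, $L$ fixed | $2\sqrt3$ |
| Arbitrary Lipschitz map | $2\sqrt2$ |

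**Table 1.** The constant in the rank law, under the assumptions of Section 2. A smaller $c$ means a larger rank.

**Motivation: a small perturbation that changes the rate.** Under exact support, a covering argument improves the bound to $O_\omega(\varepsilon^{-2\omega/(\omega+2)})$ (Appendix C.2). One might expect this to survive leakage, since the extra directions of a band-limited patch shrink faster than exponentially. It does not survive. More of those directions become visible as $\varepsilon$ decreases, and a nonlinear embedding can separate their combinations.

**Implications and scope.** A compression guarantee based only on bandwidth, amplitude and spectral norms cannot have an exponent below $2$. Our results are asymptotic in $\varepsilon$ at fixed $\omega$, and they let the width and the number of patches grow. They do not predict the rank of a particular trained model. Related work is in Appendix A.

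## 2 Spectral Leakage: How Low-Rank Is a Narrow Band?

In this section, we define the setting and treat one hidden layer. Proofs are in Appendices B and C.

**PATCHES.** Fix $\omega>0$. For $v\in\mathbb R^k$, let $\operatorname{amp}(v)$ be the infimum of $\sum_l|a_l|$ over finite representations
$$v_t=\frac1{\sqrt k}\sum_l a_l\cos(\xi_lt/k+\varphi_l),\qquad |\xi_l|\le\pi\omega,\quad t=1,\dots,k.$$
The allowed frequencies $\xi_l/k$ fill an interval $\omega$ bins wide, but need not sit on the bins. The *band-limited patches* are
$$\mathcal P_k=\{v\in\mathbb R^k:\ \|v\|_2=1,\ \operatorname{amp}(v)\le2\}.$$

**EMBEDDINGS.** A network with $L$ hidden layers is a map $\phi=F_{L+1}$, where
$$F_1(v)=W_1v+b_1,\qquad F_{\ell+1}=W_{\ell+1}\operatorname{ReLU}(F_\ell)+b_{\ell+1}.$$
Its *gain* is $\Gamma=\prod_\ell\|W_\ell\|_2>0$. The embedding of Yu et al. (2025a) has $L=1$ and $b_1=0$. For a general Lipschitz map, $\Gamma$ denotes the Lipschitz constant.

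We apply $\phi$ to each column of a matrix $V$, and $\operatorname{rank}_\varepsilon$ counts the singular values $\sigma_j>\varepsilon\sigma_1$. Fix $0<\gamma\le1/5$. The nondegeneracy condition of Yu et al. is
$$\|\phi(V)\|_2\ge\gamma\,\Gamma\,\|V\|_2.\tag{1}$$

Let $R_L(k,\varepsilon)$ be the supremum of $\operatorname{rank}_\varepsilon(\phi(V))$ subject to (1). It ranges over all networks with $L$ hidden layers, of any widths, and all $V$ with any number $n$ of columns in $\mathcal P_k$. Define $R_{\rm Lip}(k,\varepsilon)$ in the same way for Lipschitz maps. Put
$$S=\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)},\qquad k_\varepsilon=5\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}.$$
All asymptotic notation refers to $\varepsilon\to0$ with $\omega,\gamma,L$ fixed. It is uniform in $k$, $n$ and the widths.

**Theorem 1.** For one hidden layer:

1. (The bound can be improved.) For every $k$, $\ R_1(k,\varepsilon)\le\varepsilon^{-2}e^{-(4-o(1))S}$.
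2. (This improvement is optimal.) For every $k\ge k_\varepsilon$, $\ R_1(k,\varepsilon)\ge\varepsilon^{-2}e^{-(4+o(1))S}$. Networks without biases attain this bound.

The set $\mathcal P_k$ behaves like a box whose sides shrink rapidly. A neuron is nonlinear only where its hyperplane cuts the data. If the long sides dominate its input, it cuts few of the small cells in which the short sides matter. The extremal network therefore damps the long sides, giving up some resolution in exchange for more cuts. The first statement shows that no choice of weights and patches does better than this trade-off.

> **Summary.** For leaking patches, the exponent in $O(\omega\varepsilon^{-2})$ is optimal. With one hidden layer, the largest possible saving is $e^{(4+o(1))S}$.

## 3 Depth: Do More Layers Raise the Rank?

In this section, we vary the depth of the embedding. The proof is in Appendix D.

**Theorem 2.** Fix $L\ge2$ and let $k\ge k_\varepsilon$.

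1. (All fixed depths from two on have the same constant.) $R_L(k,\varepsilon)=\varepsilon^{-2}e^{-(2\sqrt3+o(1))S}$.
2. (Lipschitz maps go further.) $R_{\rm Lip}(k,\varepsilon)=\varepsilon^{-2}e^{-(2\sqrt2+o(1))S}$.

Both upper bounds hold for every $k$.

The extremal network combines the two embedding strategies that Yu et al. compare. Its first hidden layer acts as a quantizer, turning each coordinate of the box into a one-hot token. Its second hidden layer separates the tuples of tokens.

Further layers do not change $c$ for the following reason. Dividing a $J$-dimensional cell into about $\lambda^J$ suitable pieces reduces the nonlinearity of a ReLU layer by a factor $\lambda^{3/2}$. This rate survives any fixed number of compositions, whereas a general Lipschitz map only guarantees a factor $\lambda$.

> **Summary.** The second hidden layer multiplies the worst-case rank by $e^{(4-2\sqrt3+o(1))S}$. Any fixed number of further layers multiplies it by only $e^{o(S)}$.

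## 4 Initialization: Does It Happen with Random Weights?

In this section, we show that the exponent $2$ needs neither designed weights nor designed data. The proof is in Appendix E.

A *noise patch* consists of $k$ consecutive values of a centered stationary Gaussian sequence with flat spectrum on $[-\pi\omega/k,\pi\omega/k]$, rescaled to unit norm. We impose no amplitude condition on noise patches.

**Theorem 3.** Let $\phi(v)=W_2\operatorname{ReLU}(W_1v)$, where $W_1\in\mathbb R^{m\times k}$ and $W_2\in\mathbb R^{d\times m}$ are independent and each has i.i.d. centered Gaussian entries.

1. (Upper bound.) Fix $c<3\sqrt2$. Let $k,m,d$ be arbitrary, and let $V$ be any fixed matrix with columns in $\mathcal P_k$. With probability $1-o(1)$, condition (1) implies $\operatorname{rank}_\varepsilon(\phi(V))\le\varepsilon^{-2}e^{-cS}$.
2. (Lower bound.) Fix $c>3\sqrt2$. Let $\varepsilon$ be small, $k\ge k_\varepsilon$, and $n=\lfloor\varepsilon^{-2}e^{-cS}\rfloor$. There are $n$ patches in $\mathcal P_k$ for which (1) holds and $\operatorname{rank}_\varepsilon(\phi(V))=n$, with probability tending to one as $m,d\to\infty$ with $m\le d$.
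3. (Noise suffices.) With probability $1-o(1)$, $n$ independent noise patches satisfy the conclusion of the second statement, with $\operatorname{rank}_\varepsilon(\phi(V))\ge n/2$ in place of equality.

> **Summary.** At a wide Gaussian initialization, band-limited noise can occupy $\varepsilon^{-2+o(1)}$ directions.

## 5 Conclusion

For a fixed low-pass band, leakage makes the exponent in the rank bound of Yu et al. sharp. The choice of embedding affects a subpolynomial factor, whose leading constant we have determined in four cases. We have not determined the joint dependence on $\omega$ and $\varepsilon$, or how fast the depth must grow to reach the Lipschitz rate.

## Appendix A Related Work

### A.1 Rank of Patch Embeddings

The closest results are Theorem 1 of Yu et al. (2025a) and the bound $(1+\varepsilon^{-2})k$ of Yu et al. (2025b) for arbitrary patches. Both are upper bounds. We know of no earlier matching lower bound for band-limited patches.

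### A.2 Band-Limited Signals

The rapid decay of the widths of band-limited segments is classical (Slepian, 1978). So is metric entropy of order $\log^2(1/\delta)/\log\log(1/\delta)$ for entire functions of exponential type (Kolmogorov and Tikhomirov, 1959). This is where the scale $S$ comes from, and our Lipschitz result is essentially an entropy calculation. The constants for ReLU networks need further arguments.

### A.3 Approximation and Spectra of ReLU Networks

Sharp rates for shallow networks are known in fixed dimension (Matoušek, 1996; Bach, 2017; Siegel, 2023; Siegel and Xu, 2024; Winckelman, 2026). From Matoušek and Siegel we take the idea of cells that are both small and rarely crossed. Here the dimension grows with the accuracy and the data are very anisotropic. This is what separates the four cases in Table 1.

In fixed dimension, depth does not change the eigenvalue decay of ReLU kernels (Bietti and Bach, 2021). The absolute value also preserves Sobolev smoothness below order $3/2$ (Bourdaud and Meyer, 1991), which suggests the rate in Theorem 2 but does not cover arbitrary finite data. Parkinson et al. (2024) prove a different norm-based depth separation, for sample complexity.

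Two of our tools are standard. Lemma 4 is the Hadamard-power argument of Oymak and Soltanolkotabi (2020) and Panigrahi et al. (2020); see also Becchetti et al. (2026) on the rank of random features of separated vectors. Lemma 5 is the cutting construction of Clarkson (1987) and Haussler and Welzl (1987), with the dimension tracked.

## Appendix B Common Tools

Put $\beta=\pi\omega$ and $M=\lceil\sqrt{\log(1/\varepsilon)}\rceil$, and define $N>0$ by $1/\varepsilon=M^{N^2}$. Throughout, $T$ is an integer with $N\le T\le4N$. Then
$$N\log M=(1+o(1))S/\sqrt2,\qquad T\to\infty,\qquad T=o(M),\qquad e^{O(M)}=M^{o(T)}.\tag{2}$$
In particular, factors $M^{O(1)}$ are $M^{o(T)}$. Vector norms are Euclidean.

### B.1 An Outer Box and an Inner Box

**Lemma 1.** In a suitable orthonormal basis, $\mathcal P_k\subset 2e^{\beta M}Q$, where $Q=\prod_{j=0}^{k-1}[-M^{-j},M^{-j}]$. Every $V$ with $n$ columns in $\mathcal P_k$ satisfies $\|V\|_2=\Omega(\sqrt n)$.

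*Proof.* Orthonormalize the vectors $((t/k)^j)_t$ for $0\le j<k$. By Taylor's theorem, each $v\in\mathcal P_k$ is within $2\beta^j/j!\le2e^{\beta M}M^{-j}$ of the span of the first $j$ of them. This gives the inclusion.

Choose $j_0=j_0(\omega)$ with $2\beta^{j_0}/j_0!\le1/2$. The first $j_0$ rows of $V$ have squared Frobenius norm at least $3n/4$, so $\|V\|_2^2\ge3n/(4j_0)$. ∎

**Lemma 2.** If $k>T$, there are orthonormal $q_0,\dots,q_T\in\mathbb R^k$ and $1\le H\le e^{O(M)}$ such that $\operatorname{amp}(q_0)\le1$ and $\operatorname{amp}(u)\le HM^j$ for every unit $u\in\operatorname{span}(q_0,\dots,q_j)$.

*Proof.* Assume $M\ge\beta$, and put $y_t=\sin(\beta t/(Mk))/\sin(\beta/M)\in(0,1]$. Then $|y_t-y_{t'}|\ge|t-t'|/(2k)$. Orthonormalize $(y_t^j)_t$ for $0\le j\le T$. The vector $q_0$ is constant, so $\operatorname{amp}(q_0)\le1$.

A unit $u$ in the stated span has the form $u_t=k^{-1/2}p(y_t)$, with $\deg p\le j$ and $\sum_tp(y_t)^2=k$. Let $h=\lfloor k/(T+1)\rfloor\ge k/(2T+2)$. The $h$ progressions $\{t_0+ih:0\le i\le T\}$, $1\le t_0\le h$, are disjoint. On one of them, $\sum p(y_t)^2\le2T+2$. Its nodes with indices $i,i'$ are at least $|i-i'|/(4T+4)$ apart. By Lagrange interpolation, the absolute values of the coefficients of $p$ sum to at most
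$$\sqrt{2T+2}\,\sum_{i=0}^T\frac{2^T(4T+4)^T}{i!\,(T-i)!}=e^{O(T)}.$$
For $i\le T\le M$, the function $\sin^i(\beta s/M)$ is a sum of sinusoids with frequencies at most $\beta$ and total amplitude at most $1$. Since $\sin(\beta/M)\ge\beta/(2M)$, the claim follows. ∎

Put $\alpha=1/(MH)$, so $\alpha\ge M^{-o(T)}$. For $z\in Z:=\prod_{j=1}^T[0,M^{-j}]$, define
$$\tilde v(z)=q_0+\alpha\sum_{j=1}^Tz_jq_j,\qquad v(z)=\tilde v(z)/\|\tilde v(z)\|.$$
Then $\operatorname{amp}(\tilde v(z))\le1+T/M\le2$ and $1\le\|\tilde v(z)\|\le\sqrt2$. Hence $v(z)\in\mathcal P_k$.

A network without biases is positively homogeneous. Replacing its inputs $\tilde v(z)$ by $v(z)$ therefore reduces singular values by at most a factor $\sqrt2$.

### B.2 Reduction to One Exponent

For a class of maps and $\kappa\in[2/9,1/2]$, consider two properties.

- **(U$_\kappa$)** Whenever $\Gamma=1$ and $V$ has $n$ columns in $\mathcal P_k$, we can write $\phi(V)=X+Y$ with $\operatorname{rank}X\le M^{(\kappa+o(1))T^2}$ and $\|Y\|_F\le\sqrt n\,M^{-T+o(T)}$.
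- **(L$_\kappa$)** Whenever $k>T$, some $f$ in the class maps at least $M^{(\kappa-o(1))T^2}$ patches $v(z)$ to independent columns with least singular value $\sigma\ge M^{-T-o(T)}$. Here $f$ is a network without biases whose weight matrices have norm at most $1$. For the Lipschitz class, it is a $1$-Lipschitz map into the unit ball.

**Lemma 3.** Let $c=2/\sqrt\kappa$. Property (U$_\kappa$) implies that the largest $\varepsilon$-rank subject to (1) is at most $\varepsilon^{-2}e^{-(c-o(1))S}$. For $k\ge k_\varepsilon$, property (L$_\kappa$) implies that it is at least $\varepsilon^{-2}e^{-(c+o(1))S}$.

*Proof.* Fix $0<\eta<1/10$. For the upper bound, scale $\phi$ to have gain $1$ and take $T=\lfloor(1-\eta)N\sqrt{2/\kappa}\rfloor$. Weyl's inequality gives
$$\operatorname{rank}_\varepsilon(\phi(V))\le\operatorname{rank}X+\frac{\|Y\|_F^2}{\varepsilon^2\|\phi(V)\|_2^2}.\tag{3}$$
By (1) and Lemma 1, this is at most $\varepsilon^{-2(1-\eta)^2-o(1)}+\varepsilon^{-2}M^{-2T+o(T)}$. By (2), the second term dominates and equals $\varepsilon^{-2}e^{-((1-\eta)c+o(1))S}$.

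For the lower bound, take $T=\lceil(1+\eta)N\sqrt{2/\kappa}\rceil$. Then $T<k_\varepsilon$ for small $\varepsilon$, and (L$_\kappa$) supplies more than $\varepsilon^{-2}$ patches. Keep $n=\lfloor\sigma^2/(4\varepsilon^2)\rfloor$ of them, which is possible since $\sigma\le1$.

Obtain $\phi$ from $f$ by adding the output $\operatorname{ReLU}\langle q_0,v\rangle$. In a network, this takes one separate neuron in each layer. Then $\Gamma\le\sqrt2$ and $\sqrt{n/2}\le\|\phi(V)\|_2\le\sqrt{2n}$. Since $\|V\|_2\le\sqrt n$, condition (1) holds. Also $\sigma_n/\sigma_1\ge\sigma/\sqrt{2n}>\varepsilon$. So the $\varepsilon$-rank is $n\ge\varepsilon^{-2}e^{-((1+\eta)c+o(1))S}$.

Both claims follow because $\eta$ is arbitrary. ∎

To prove (U$_\kappa$), it suffices to approximate every gain-one map on $Q$, with uniform error $M^{-T+o(T)}$, by a map whose coordinates lie in one function space of dimension $M^{(\kappa+o(1))T^2}$. Indeed, with $a=2e^{\beta M}=M^{o(T)}$, we can apply this to $x\mapsto\phi(ax)/a$ and use Lemma 1.

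By homogeneity, we may take every $\|W_\ell\|_2=1$. By adding unused inputs, we may take $k$ as large as needed. Write $Q_J$ for the part of $Q$ whose coordinates $j\ge J$ vanish. Then $\operatorname{diam}Q\le4$, and projecting onto $Q_J$ moves a point of $Q$ by at most $2M^{-J}$.

### B.3 ReLU Features of Separated Vectors

**Lemma 4.** There is a universal $c_0>0$ with the following properties.

1. Let $y_1,\dots,y_n$ have norms at least $\rho$ and pairwise cosines at most $1-\theta^2$ in absolute value, where $0<\theta\le1$. For a standard Gaussian vector $g$, the matrix $K_{ab}=\mathbb E[\operatorname{ReLU}\langle g,y_a\rangle\operatorname{ReLU}\langle g,y_b\rangle]$ satisfies $K\succeq c_0\rho^2\theta^3(\log2n)^{-3/2}I$.
2. Let $y_a=\rho(1,z_a)$, where the $z_a$ lie in the unit ball and are $\theta$-separated, $0<\theta\le2$. For some $W$ with $\|W\|_2\le1$, the Gram matrix of the vectors $\operatorname{ReLU}(Wy_a)$ satisfies the same lower bound.

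*Proof.* For the first part, it suffices to treat unit vectors. Let $C$ be their Gram matrix. By Cho and Saul (2009), $K_{ab}=\Psi(C_{ab})$, where
$$\Psi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}=\frac1{2\pi}+\frac t4+\sum_{i\ge0}\frac{\binom{2i}{i}4^{-i}\,t^{2i+2}}{2\pi(2i+1)(2i+2)}.\tag{4}$$
All entrywise powers $C^{\circ l}$ are positive semidefinite. For $l\ge l_0:=\theta^{-2}\log2n$, their absolute off-diagonal row sums are at most $1/2$, so $C^{\circ l}\succeq I/2$. The coefficient of an even power $l\ge2$ in (4) is of order $l^{-5/2}$. Those with $l\ge l_0$ therefore sum to $\Omega(l_0^{-3/2})$.

For the second part, Lagrange's identity shows that the angle between $(1,z_a)$ and $(1,z_b)$ has sine at least $\|z_a-z_b\|/2$. So the first part applies with $\theta/\sqrt8$. Take $W=G/(2\sqrt m)$, where $G$ is standard Gaussian with $m$ rows. As $m\to\infty$, almost surely $\|W\|_2\to1/2$ and the Gram matrix tends to $K/4$. Decreasing $c_0$ completes the proof. ∎

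### B.4 Cuttings

An affine function, or its zero hyperplane, *crosses* a set if the function takes both strict signs there.

**Lemma 5.** Let $J\ge1$ and $\lambda\ge1$.

1. Given finitely many affine functions on $\mathbb R^J$ with nonnegative weights, there are $O(J^3\lambda\log(2J\lambda))$ hyperplanes with the following property. If none of them crosses a simplex, then the functions crossing that simplex carry at most a fraction $1/\lambda$ of the weight.
2. Suppose $s$ hyperplanes include the facet hyperplanes of a full-dimensional polytope in $\mathbb R^J$. Then the polytope is a union of at most $(2s)^J$ simplices crossed by none of them.

*Proof.* We use the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It states that a weighted set system of VC dimension $D$ has a subset of size $O(D\mu\log2\mu)$ meeting every set of relative weight above $1/\mu$.

The sets $\{a:a(x)>0>a(y)\}$ are intersections of two halfspaces in $\mathbb R^{J+1}$, so they have VC dimension $O(J)$. Take $\mu=(J+1)^2\lambda$. A function crossing a simplex belongs to one of the fewer than $(J+1)^2$ sets given by pairs of vertices. This proves the first part.

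For the second, take the barycentric subdivision of the arrangement inside the polytope. Its simplices correspond to complete flags of faces. The affine hulls in a flag are determined by a sequence of $J$ hyperplanes. Starting from the vertex, each next face has at most two choices within its affine hull. ∎

When cells overlap on their boundaries, we assign each point to one of them.

## Appendix C Details of Spectral Leakage (from Section 2)

### C.1 Proof of Theorem 1

By Lemma 3, it suffices to prove (U$_{1/4}$) and (L$_{1/4}$).

**Proof of the first statement.** We split ReLU into scales, build a separate partition for each scale, and count the cells.

**Step I: scales.** Restrict the network to $Q_T\subset\mathbb R^T$, at a cost of $2M^{-T}$. The restricted $W_1$ has $\|W_1\|_F^2\le T$. Neurons whose pre-activations do not cross $Q_T$ are affine on it. Write each remaining neuron as $\rho_i\operatorname{ReLU}(a_i(x))$, where $a_i$ is affine with unit gradient. Then $\sum_i\rho_i^2\le T$ and $|a_i|\le4$ on $Q_T$.

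Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(t)=\operatorname{ReLU}(t)(\chi(t)-\chi(2t))$. This function is smooth, vanishes for $|t|\ge2$, and satisfies $|\psi|\le2$. Summing over the powers of two $\delta\in[M^{-T},4]$ and telescoping gives
$$\Big|\operatorname{ReLU}(t)-\sum_\delta\delta\,\psi(t/\delta)\Big|\le2M^{-T}\qquad(|t|\le4).\tag{5}$$
There are $O(T\log M)$ scales.

**Step II: one scale.** Fix $0<\eta<1/2$, and put $G=\lceil M^{\eta T}\rceil$ and $D=\lceil1/\eta\rceil$. For a scale $\delta=M^{-y}$, set
$$\lambda=M^{2(T-y)},\qquad J=\max(0,\lceil3y-2T\rceil).$$
Write $x=(x',x'')$, where $x'$ holds the first $J$ coordinates. Divide the range of $x''$ into grid boxes of side at most $\delta/(G\sqrt T)$.

In each box choose a point $z$. Apply Lemma 5, with parameter $(6G+1)\lambda$, to the functions
$$x'\mapsto a_i(x',z)-l\delta/G,\qquad l\in\mathbb Z,\ |l|\le3G,$$
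giving each the weight $\rho_i^2$. This divides the range of $x'$ into simplices. A *cell* is the product of one such simplex with the box.

Call neuron $i$ *bad* for the cell if one of its functions crosses the simplex. The bad neurons satisfy $\sum\rho_i^2\le T/\lambda$. If $J=0$, the cells are just the boxes, and no neuron is bad.

If neuron $i$ is not bad, then on the cell either $|a_i|\ge2\delta$ throughout, or $a_i$ stays in an interval of length $3\delta/G$. In the first case, $\delta\psi(a_i/\delta)$ vanishes. In the second, Taylor's theorem approximates it by a polynomial in $x$ of degree below $D$, with error $O_\eta(\delta G^{-D})=O_\eta(M^{-T})$.

For bad neurons use the approximation $0$. At every point, the squared error summed over neurons with weights $\rho_i^2$ is at most
$$O_\eta(TM^{-2T})+4\delta^2T/\lambda=O_\eta(TM^{-2T}).\tag{6}$$

**Step III: counting.** Each of the first $J$ coordinates contributes a factor $M^{O(1)}G\lambda$ to the number of cells. Each coordinate $j\ge J$ contributes at most $M^{O(1)}GM^{(y-j)_+}$. So the base-$M$ logarithm of the number of cells is at most
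$$2(T-y)J+\sum_{j\ge J}(y-j)_++\eta T^2+O(T).$$
If $y\le2T/3$, the first two terms are at most $2T^2/9+O(T)$. Otherwise, put $w=2(T-y)$. Up to $O(T)$, they equal
$$w(y-w)+w^2/2=wT-w^2\le T^2/4.$$

Take the span, over all scales and cells, of the polynomials of degree below $D$ restricted to a cell. It contains the affine functions and has dimension at most $M^{(1/4+\eta+o(1))T^2}$. By (5) and (6), it approximates the hidden layer with uniform Euclidean error $M^{-T+o(T)}$. Applying $W_2$ does not increase the error. Letting $\eta\to0$ sufficiently slowly proves (U$_{1/4}$).

**Proof of the second statement.** Put $\nu=M^{-T/4}$ and $\delta=M^{-3T/4}$. For $z\in Z$, let $z'_j=\min(1,\nu M^j)z_j$. Then $z'$ ranges over $\prod_j[0,\min(\nu,M^{-j})]$. Choose all $z$ with $z'\in\delta\mathbb Z^T$. Their number is at most $M^{O(T^2)}$ and at least
$$\prod_{1\le j\le3T/4}\frac{\min(\nu,M^{-j})}{\delta}=M^{T^2/4-O(T)}.$$
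The map
$$\tilde v(z)\mapsto\alpha\nu\Big(1,\frac{z'}{\nu\sqrt T}\Big)$$
is diagonal in the basis $q_j$, with entries at most $1$. It is therefore the restriction of a linear contraction.

Compose it with the layer from Lemma 4(2), using $\rho=\alpha\nu$ and $\theta=\delta/(\nu\sqrt T)$, and take $W_2=I$. The least squared singular value is at least $M^{-o(T)}\delta^3/\nu=M^{-2T-o(T)}$. This proves (L$_{1/4}$). ∎

### C.2 Interpretation and Discussion of Technical Details

- *Why bound the amplitude?* Sinusoids from any interval of frequencies span $\mathbb R^k$. Without an amplitude bound, every patch would count as band-limited.
- *What happens under exact support on $\omega$ bins?* The patches lie in a subspace of dimension at most $\omega$, so $\|V\|_2^2\ge n/\omega$. Round them to a $\delta$-net of size $(3/\delta)^\omega$. Then (3) bounds the $\varepsilon$-rank by $(3/\delta)^\omega+O(\delta^2\varepsilon^{-2})$. Taking $\delta=\varepsilon^{2/(\omega+2)}$ gives $O(\varepsilon^{-2\omega/(\omega+2)})$.
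- *Must the patch size grow?* Yes. The same argument in $\mathbb R^k$, with Lemma 1 and $\delta=3\varepsilon^{1/k}$, gives $\varepsilon^{-1}+O(\varepsilon^{-2+2/k})$. Our lower bounds therefore fail for $k=o(k_\varepsilon)$. They hold for all $k\ge k_\varepsilon$, including the case $k>n$ considered by Yu et al.

## Appendix D Details of Depth (from Section 3)

### D.1 Refining a Simplex

For an affine function $a$ and a simplex $\Delta\subset\mathbb R^J$, define
$$\mathcal N_\Delta(a)=\min\big(\max_\Delta a_+,\ \max_\Delta a_-\big).$$
This measures the nonlinearity of the neuron: on $\Delta$, either $0$ or $a$ is within $\mathcal N_\Delta(a)$ of $\operatorname{ReLU}(a)$. It vanishes unless $a$ crosses $\Delta$.

For an affine map $A=(a_i)_i$, put $\mathcal N_\Delta(A)^2=\sum_i\mathcal N_\Delta(a_i)^2$. Affine functions attain their extrema at vertices, so
$$\mathcal N_\Delta(A)\le\mathcal N_\Delta(A')+\sqrt{J+1}\,\sup_\Delta\|A-A'\|.\tag{7}$$

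**Lemma 6.** Let $\Delta\subset\mathbb R^J$ be a full-dimensional simplex of diameter at most $4$. Let $A_1,\dots,A_L$ be $1$-Lipschitz affine maps, $\lambda\ge1$, and $0<\zeta\le1/2$. Then $\Delta$ is a union of at most $\big(O(LJ^3\lambda\log(2J\lambda/\zeta))\big)^J$ simplices $\Delta'$ such that, for all $\ell$,
$$\mathcal N_{\Delta'}(A_\ell)\le2\lambda^{-3/2}\mathcal N_\Delta(A_\ell)+4(J+1)^2\zeta.$$

*Proof.* Let $t_0,\dots,t_J$ be the barycentric coordinates of $\Delta$. Apply Lemma 5(2) to the following hyperplanes:

- the facet hyperplanes of $\Delta$;
- the hyperplanes $t_j=(1+1/\lambda)^{-l}$, for all $j$ and $1\le l\le\lceil2\lambda\log(1/\zeta)\rceil$;
- for each $\ell$, those given by Lemma 5(1) for the coordinates $a$ of $A_\ell$, weighted by $\mathcal N_\Delta(a)^2$.

This gives the stated count. In a resulting simplex $\Delta'$, each $t_j$ either stays at most $\zeta$ or varies by a factor of at most $1+1/\lambda$. Hence
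$$|t_j(x)-t_j(z)|\le t_j(z)/\lambda+\zeta\qquad(x,z\in\Delta').$$

Suppose $a=\sum_jc_jt_j$ crosses $\Delta'$, and choose $z\in\Delta'$ with $a(z)=0$. The positive and negative terms of $a(z)$ have equal totals. One of these totals is at most $\mathcal N_\Delta(a)$, because the $c_j$ are the values of $a$ at the vertices. Thus $\sum_j|c_j|t_j(z)\le2\mathcal N_\Delta(a)$, and
$$\mathcal N_{\Delta'}(a)\le\sup_{\Delta'}|a|\le\frac{2\mathcal N_\Delta(a)}\lambda+\zeta(J+1)\big(\max_\Delta a-\min_\Delta a\big).$$

Now take the Euclidean norm over the coordinates of $A_\ell$ that cross $\Delta'$. Their weights sum to at most $\mathcal N_\Delta(A_\ell)^2/\lambda$. Their squared oscillations sum to at most $16(J+1)^2$, as one sees by summing over pairs of vertices. ∎

### D.2 Proof of Theorem 2

**Upper bound for networks.** We prove (U$_{1/3}$) by refining cells in stages, bringing in shorter sides of the box at each stage.

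**Step I: affine approximations.** For a simplex $\Delta\subset Q$, define affine maps on the whole input space by
$$A_1^\Delta=F_1,\qquad A_{\ell+1}^\Delta=W_{\ell+1}D_\ell A_\ell^\Delta+b_{\ell+1}.$$
The diagonal $0/1$ matrix $D_\ell$ selects, for each coordinate $a$ of $A_\ell^\Delta$, whichever of $0$ and $a$ is closer to $\operatorname{ReLU}(a)$ on $\Delta$. All $F_\ell$ and $A_\ell^\Delta$ are $1$-Lipschitz. By induction on $\ell$,
$$\sup_\Delta\|F_\ell-A_\ell^\Delta\|\le\sum_{i<\ell}\mathcal N_\Delta(A_i^\Delta).\tag{8}$$

**Step II: the cells.** Put
$$h=\lceil\sqrt T\rceil,\qquad p=\lceil T/h\rceil,\qquad\lambda=(2M^h)^{2/3},\qquad\zeta=M^{-ph}.$$
At stage $s=0,\dots,p$, we cover $Q_{sh}$ by simplices. Stage $0$ is the single point $0$.

Given a simplex $\Delta$ at stage $s$, let $J=(s+1)h$ and form the prism
$$\Delta\times\prod_{sh\le j<J}[-M^{-j},M^{-j}].$$
By Lemma 5(2), it is a union of $(O(J))^J$ simplices $\tilde\Delta$. Refine each by Lemma 6, using the maps $A_1^\Delta,\dots,A_L^\Delta$. The resulting simplices $\Delta'$ form stage $s+1$.

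The number of simplices at stage $p$ is at most
$$\prod_{s=1}^p\big(M^{O(1)}\lambda\big)^{sh}=M^{(2h/3+O(1))\,hp(p+1)/2}=M^{(1/3+o(1))T^2}.$$

**Step III: the error.** Let $d_{\ell,s}$ be the maximum of $\mathcal N_\Delta(A_\ell^\Delta)$ over stage $s$. Put $e_{\ell,s}=\sum_{i<\ell}d_{i,s}$, and note that $d_{\ell,0}=0$.

Take $\Delta,\tilde\Delta,\Delta'$ as in Step II. Projection sends $\tilde\Delta$ into $\Delta$ and moves points by at most $2M^{-sh}$. So (7) gives
$$\mathcal N_{\tilde\Delta}(A_\ell^\Delta)\le d_{\ell,s}+2\sqrt{J+1}\,M^{-sh}.$$
Comparing both affine maps with $F_\ell$ through (8) gives
$$\sup_{\Delta'}\|A_\ell^{\Delta'}-A_\ell^\Delta\|\le e_{\ell,s+1}+e_{\ell,s}+4M^{-sh}.$$
Combine these with Lemma 6 and (7). Since $2\lambda^{-3/2}=M^{-h}$, we obtain, with $B=10(ph+1)^2$,
$$d_{\ell,s+1}\le M^{-h}d_{\ell,s}+B\big(e_{\ell,s+1}+e_{\ell,s}+M^{-sh}\big).\tag{9}$$

Let $E_\ell=1+\sum_{i<\ell}\max_sM^{sh}d_{i,s}$. Multiply (9) by $M^{(s+1)h}$ and sum over stages. This yields $\max_sM^{sh}d_{\ell,s}\le2pBM^hE_\ell$. Therefore
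$$E_{L+1}\le(1+2pBM^h)^L=M^{O(L\sqrt T)}=M^{o(T)}.$$

By (8), $\phi$ is within $M^{-T+o(T)}$ of an affine map on each final simplex. Projecting $Q$ onto $Q_{ph}$ adds at most $2M^{-T}$. Each simplex contributes $ph+1$ dimensions to the function space, which proves (U$_{1/3}$).

**Lower bound for networks.** We prove (L$_{1/3}$) for $L=2$. Larger depths follow by appending identity layers.

For $1\le j\le T$, put $\lambda_j=\lceil M^{2(T-j)/3}\rceil$ and $h_j=M^{-j}/\lambda_j$. Use all points $z=(i_jh_j)_j$ with integers $1\le i_j\le\lambda_j$. Their number is $\prod_j\lambda_j=M^{T^2/3+O(T)}$.

On the input $\tilde v(z)$, the first hidden layer computes $\tfrac12\operatorname{ReLU}\langle q_0,\tilde v(z)\rangle=\tfrac12$ and
$$\frac{\operatorname{ReLU}\langle q_j-\alpha ih_jq_0,\ \tilde v(z)\rangle}{\sqrt{12T\lambda_j}}=\frac{\alpha\operatorname{ReLU}(z_j-ih_j)}{\sqrt{12T\lambda_j}},\qquad 1\le j\le T,\quad0\le i\le\lambda_j+1.$$
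Its weight matrix has squared Frobenius norm at most $\tfrac14+\sum_j2(\lambda_j+2)/(12T\lambda_j)\le1$.

In block $j$, take second differences in $i$ and divide by $4$. This is a contraction. It produces the standard basis vector $\mathbf e_{i_j}$ multiplied by
$$\frac{\alpha h_j}{4\sqrt{12T\lambda_j}}\ \ge\ \rho:=\frac{\alpha M^{-T}}{40\sqrt T}.$$
After scaling down each block, we have a contraction that maps the first hidden layer to
$$\rho\big(1,\ T^{-1/2}(\mathbf e_{i_1},\dots,\mathbf e_{i_T})\big).$$
Compose it with the layer from Lemma 4(2), using $\theta=\sqrt{2/T}$, and take $W_3=I$. The least singular value is at least $\rho M^{-O(1)}\ge M^{-T-o(T)}$. This proves (L$_{1/3}$).

**Lipschitz maps.** A grid of mesh $M^{-T}$ on the first $T$ coordinates divides $Q$ into $M^{T^2/2+O(T)}$ cells of diameter $O(\sqrt TM^{-T})$. Approximating by a constant on each cell proves (U$_{1/2}$).

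Conversely, take the $M^{T^2/2+O(T)}$ patches $v_a=v(z_a)$ with $z_a\in Z\cap M^{-T}\mathbb Z^T$. By the angle bound in the proof of Lemma 4, they are $\delta$-separated for $\delta=\alpha M^{-T}/2$. The map
$$f(v)=\big((\delta/2-\|v-v_a\|)_+\big)_a$$
is $1$-Lipschitz, because its coordinates are nonzero on disjoint balls. It sends the patches to the columns of $(\delta/2)I$. This proves (L$_{1/2}$).

Lemma 3 now gives both statements. ∎

## Appendix E Details of Initialization (from Section 4)

We prove the three statements of Theorem 3 in order. Throughout, $J=\lceil2T/3\rceil$.

**Proof of the first statement.** By Lemma 1, a grid on the first $J$ coordinates splits the patches into at most $M^{(2/9+o(1))T^2}$ groups of diameter at most $\theta=M^{-2T/3+o(T)}$. Choose one patch $u$ in each group. For $v$ in that group, replace $\operatorname{ReLU}\langle w,v\rangle$ by $\mathbf 1\{\langle w,u\rangle>0\}\langle w,v\rangle$.

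The error vanishes unless the signs of $\langle w,u\rangle$ and $\langle w,v\rangle$ differ, and then it is at most $|\langle w,u-v\rangle|$. For a standard Gaussian $w$, the signs differ with probability $\angle(u,v)/\pi\le\theta/2$. This event is independent of the length of the projection of $w$ onto $\operatorname{span}(u,v)$, whose mean square is at most $2$. So the expected squared error is at most $\theta^3$. By homogeneity, it is at most $\rho^2\theta^3/k$ when $w$ is uniform on a sphere of radius $\rho$.

The law of $W_1$ is invariant under right multiplication by orthogonal matrices, and $\|W_1\|_F^2\le k\|W_1\|_2^2$. Averaging over such a matrix shows that the error matrix $Y$ satisfies
$$\mathbb E\big[\|Y\|_F^2/\|W_1\|_2^2\big]\le n\theta^3.$$
By Markov's inequality, the ratio is at most $Mn\theta^3$ with probability at least $1-1/M$.

Finally, replace $v$ in the linear factor by its projection onto the first $T$ coordinates. This costs $\|W_1\|_2M^{-T+o(T)}$ per column and leaves rank at most $T$ per group. After applying $W_2$ and dividing by $\Gamma$, we have the decomposition in (U$_{2/9}$). The proof of Lemma 3 gives the claim, since $2/\sqrt{2/9}=3\sqrt2$.

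**Proof of the second statement.** Choose $0<\eta<1/10$ with $3\sqrt2(1+\eta)<c$, and put $T=\lceil3(1+\eta)N\rceil<k$. Scale the weights to have variances $1/m$ and $1/d$. This affects neither (1) nor the $\varepsilon$-rank.

For any fixed $V$ with unit columns, the Gram matrix of $\phi(V)$ converges in probability, as $m,d\to\infty$, to the matrix $K$ of Lemma 4. By (4), $\operatorname{tr}K=n/2$ and $K\succeq V^\top V/4$. For $m\le d$, the standard bounds on Gaussian matrix norms give $\Gamma\le2.1$ with probability tending to one. Hence (1) holds with probability tending to one.

The set $Z\cap M^{-J}\mathbb Z^T$ has $M^{(2/9+o(1))T^2}>\varepsilon^{-2}$ points. Take $n$ of the corresponding patches $v(z)$. Their pairwise angles have sine at least $\alpha M^{-J}/2$, so Lemma 4(1) gives
$$\lambda_{\min}(K)\ge M^{-2T-o(T)}>e^{-cS}\ge\varepsilon^2n>\varepsilon^2\lambda_{\max}(K).\tag{10}$$
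The statement follows from the convergence of the Gram matrix.

**Proof of the third statement.** Keep the same $T$. Write a noise patch as $y/\|y\|$, where $y$ is Gaussian and $\mathbb E\|y\|^2=1$. For a unit vector $u$, put $\hat u(\xi)=k^{-1/2}\sum_tu_te^{i\xi t/k}$. Then
$$\operatorname{Var}\langle u,y\rangle=\frac1{2\beta}\int_{-\beta}^\beta|\hat u(\xi)|^2\,d\xi.$$

Let $u\in\operatorname{span}(q_0,\dots,q_j)$ with $j\le J$. Since $1=\langle u,u\rangle\le\operatorname{amp}(u)\max_{|\xi|\le\beta}|\hat u(\xi)|$, this maximum is at least $1/(HM^j)=M^{-o(M)}$.

All derivatives of $\hat u$ are bounded by $1$. So $\hat u$ is within $\beta^M/M!=M^{-(1-o(1))M}$ of a polynomial of degree below $M$ on $[-\beta,\beta]$. By its Legendre expansion, such a polynomial has maximum at most $M$ times its root mean square. Hence $\langle u,y\rangle$ has standard deviation at least $1/(2HM^{j+1})$.

Fix any unit vector $u'$. By the min–max principle, the projection of $y$ onto $u'^\perp$ has $j$th principal standard deviation at least $1/(2HM^{j+1})$, for $1\le j\le J$.

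Put $\theta=M^{-J}$. If $\|y\|\le M$ and $|\langle y,u'\rangle|>(1-\theta^2)\|y\|$, this projection has norm at most $\sqrt2\theta M$. Its principal coordinates are independent, so this event has probability at most
$$P:=\prod_{j=1}^J3HM^{j+2-J}=M^{-(2/9+o(1))T^2}.$$
In particular, $nP\to0$.

Among $n$ independent samples, discard each one that has $\|y\|>M$ or has absolute cosine above $1-\theta^2$ with another sample. Each is discarded with probability at most $M^{-2}+nP=o(1)$. So at least $n/2$ remain with probability $1-o(1)$.

Apply Lemma 4(1) to the remaining patches. By eigenvalue interlacing, $K$ has at least $n/2$ eigenvalues of size at least $M^{-2T-o(T)}$. The remaining inequalities in (10) and the convergence of the Gram matrix complete the proof. ∎
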